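\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Objs}{\mathcal{O}}
\newcommand{\Pred}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Sgn}{\textsf{SgnSmp}}
\newcommand{\Lim}{\textsf{LimCnt}}
\newcommand{\Top}{\textsf{TopCnt}}

\title{Sampling Before the Join: Counting with Signed Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider counting queries whose candidate objects come from a join that is too large to compute. Sampling the output of the join is accurate, but it needs the join. Joining samples of the inputs is cheaper, but it correlates results that share a row. We show that negative weights resolve this conflict. Suppose objects are identified by a fixed number $k\ge2$ of attributes. We give a signed combination of polylogarithmically many runs of the query on sampled attribute values, in which every object has expected weight one and distinct objects have \emph{exactly uncorrelated} weights. For all data and all filters, retrieving a small expected fraction $p$ of the objects in this way gives $O(\log^{2k-2}(1/p))$ times the variance of sampling the output at rate $p$. This factor is optimal among data-independent schemes that threshold one hash per attribute.

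It follows that counting within relative error $\eps$ is, up to polylogarithmic factors, no harder than \emph{reporting} $1/\eps^2$ results, given any reporting algorithm that accepts selections on these attributes. For small $\eps$ and large domains, we prove that $\Theta((\log(\eps^2M)/\log(\eps^2B))^{k-1})$ calls to a black-box engine with row limit $B$ are necessary and sufficient to count up to $M\ge B$ objects, provided $\eps^2B$ exceeds a fixed power of $\log M$. For black-box engines charged by any monotone function of their input sizes, we determine the optimal cost up to a polylogarithmic factor, for small $\eps$ and counts between $1/\eps^2$ and a quarter of the maximum possible.
\end{abstract}

\section{Introduction}

Sampling estimates a count well once we can get at the objects being counted. In many queries, producing those objects is already the expensive step.

\begin{example}[counting pairs of frequent companions]\label{ex:pairs}
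Table \texttt{V(usr,place)} records which users have visited which places. We want the number of pairs of users who share at least ten places:
\begin{verbatim}
SELECT COUNT(*) FROM
 (SELECT a.usr, b.usr FROM V a, V b WHERE a.place = b.place
  GROUP BY a.usr, b.usr HAVING COUNT(*) >= 10);
\end{verbatim}
The candidate objects are the pairs who share a place. There may be quadratically many, and no table lists them. The \texttt{HAVING} condition could as well be a user-defined function.
\end{example}

Walenz, Sintos, Roy, and Yang~\cite{wsry} start from the dilemma that such queries pose. Sampling after the join requires computing the join, while sampling before it gives poor estimates~\cite{cmn}. Their learning-to-sample methods treat the case in which the objects can be enumerated cheaply and only the filter is costly. Enumeration is essential to those methods, which score every object before drawing the sample. For queries like Example~\ref{ex:pairs}, the dilemma remains.

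The obstacle is correlation. If we sample users on both sides of the join, then all pairs containing one popular user disappear together. Known remedies use indexes, collect degree statistics and treat heavy values separately, or add a hash condition that ties the tables together and so changes the query. We ask whether a single rule, which knows nothing about the data or the query and only applies a selection to each attribute, can be as accurate as sampling the output.

Such a rule exists, up to a polylogarithmic factor, if it may subtract. For two attributes, let $Z_{a,c}$ be the usual scaled-up count when the first attribute is sampled at rate $2^{-a}$ and the second at rate $2^{-c}$, with the samples of each attribute nested. The estimator is
\begin{equation}\label{eq:two}
 \sum_{a+c=L} Z_{a,c}\;-\sum_{\substack{a+c=L+1\\ a,c\ge1}} Z_{a,c}.
\end{equation}
Each term produces at most a $2^{-L}$ fraction of the output in expectation, and each can be a very bad estimate. In the combination, all covariances between distinct objects cancel. The variance depends on the data only through the true count, whatever the skew. We call this \emph{signed sampling}, and we give it for any fixed number $k$ of attributes (Theorem~\ref{thm:sgn}).

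We then determine the price of sampling first. Among data-independent schemes that threshold one hash per attribute, the best worst-case variance at a small retrieval rate $p$ is $\Theta(\log^{2k-2}(1/p))$ times that of sampling the output (Theorem~\ref{thm:price}). The signs are needed. On a large cross product, even an adaptive scheme with polylogarithmically many runs needs about $\eps^{-2k}$ rows in some run to produce nonnegative weights that have error $\eps$ for each filter. Signed sampling needs about $\eps^{-2}$ (Theorem~\ref{thm:pos}).

Signed sampling also turns reporting into counting. Suppose an algorithm lists the results of a query, under any selections on the $k$ attributes, in time $T(N,\mathrm{OUT})$, where $N$ and $\mathrm{OUT}$ are the input and output sizes. Then we can count them within relative error $\eps$ in time $\tilde O(T(N,\tilde O(\eps^{-2}))+N+\eps^{-2})$ (Corollary~\ref{cor:time}). The general reduction of Dell, Lapinskas, and Meeks~\cite{dlm1} runs a decision algorithm $\tilde O(\eps^{-2})$ times. In ours, the factor $\eps^{-2}$ moves from the number of runs into the output size. This is a polynomial gain whenever $T$ grows as a sublinear power of $\mathrm{OUT}$. Our number of runs is optimal up to a constant among all adaptive black-box algorithms, for small $\eps$, large domains, and a row limit that exceeds $\eps^{-2}$ by a polylogarithmic factor (Theorem~\ref{thm:calls}).

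Finally, the runs also have small inputs, as measured by the product of the sampled domain sizes. Censor-Hillel, Even, and Vassilevska Williams~\cite{cev} reduce counting to emptiness tests on such inputs, over domains of size $n$. Their overhead is $\eps^{-2k}\log^{O(k^3)}n$, both in the number of tests and in their size. We reduce both overheads to $O(\eps^{-2}\log^{2k}n)$ (Theorem~\ref{thm:top}). For small $\eps$ and all but the extreme ranges of the count, the same algorithm is optimal up to polylogarithmic factors among black-box algorithms, under \emph{every} monotone cost function of the input sizes (Theorem~\ref{thm:cost}).

\section{Problem Definition}\label{sec:problem}

Let $X_1,\dots,X_k$ be known finite sets, where $k\ge2$, and let $X=X_1\times\dots\times X_k$. The objects form an unknown set $\Objs\subseteq X$. A filter is a function $\Pred:\Objs\to\{0,1\}$. We want to estimate $|\Objs|$ and $C=\sum_{t\in\Objs}\Pred(t)$. To cover both counts, as well as sums, we consider any $f:\Objs\to\mathbb R$. We write $f(S)=\sum_{t\in S}f(t)$ and $\|f\|^2=\sum_{t\in\Objs}f(t)^2$.

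A \emph{box} is a set $Y=Y_1\times\dots\times Y_k$ with $Y_i\subseteq X_i$. Its \emph{shape} is $(|Y_1|,\dots,|Y_k|)$, and its \emph{volume} is $|Y|$. We access $\Objs$ only by running the query on boxes, which yields information about $\Objs\cap Y$.

Throughout, $k$ is fixed and implied constants may depend on it. Logarithms are to base $2$ unless written $\ln$, and $\tilde O$ hides polylogarithmic factors. The accuracy parameter satisfies $0<\eps<1$.

\paragraph{Handling SQL Queries}
For a \texttt{SELECT-FROM-WHERE} block, let $X_i$ be the row identifiers of the $i$-th table occurrence in \texttt{FROM}. For a query with \texttt{DISTINCT} or \texttt{GROUP BY}, let $X_i$ be the values of the $i$-th output or grouping column. In both cases, restricting to a box adds one single-table selection per attribute. The join conditions may be arbitrary, and the occurrences in a self-join count separately. Subqueries and user-defined functions still see the full tables, and each surviving group keeps all its rows, so the filter value of an object does not change. If the engine can apply the filter itself, we may take $\Objs$ to be the set of objects that pass it.

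\paragraph{Threshold Schemes}
Give each value $a\in X_i$ an independent uniform hash $h_i(a)\in[0,1]$, and let $h(t)=(h_1(t_1),\dots,h_k(t_k))$. Selections of the form $h_i(t_i)\le p_i$, $i=1,\dots,k$, define a box. A union of such boxes consists of the tuples whose hash vector lies in a \emph{down-set}, that is, a subset of $[0,1]^k$ closed under decreasing coordinates.

A \emph{threshold scheme} is a measurable down-set $A$ together with a function $W\in L^2([0,1]^k)$ that vanishes outside $A$ and has $\int W=1$. The scheme retrieves the objects with $h(t)\in A$ and returns the unbiased estimate $\sum_{t\in\Objs}W(h(t))f(t)$. Its \emph{rate} is the measure $\vol(A)$, which is the expected fraction of objects retrieved. Its \emph{variance factor} is the least $v\in[0,\infty]$ such that the variance is at most $v\|f\|^2$ for all $X$, $\Objs$, and $f$.

\section{Baseline Methods}

\paragraph{Sampling After the Join}
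Keep each object independently with probability $p$, and give it weight $1/p$. The variance is $(1/p-1)\|f\|^2$. This is the accuracy that we would like to match. It uses only that the weights of distinct objects are uncorrelated.

\paragraph{Joining Samples}
Keep the values of attribute $i$ at rate $p_i$, and give each surviving object weight $1/p$, where $p=\prod_ip_i<1$. If two objects agree exactly on the attributes in $S$, their weights have covariance $\prod_{i\in S}p_i^{-1}-1$; see~\cite{hnss,gus} for such formulas. Let $i$ be an attribute with the largest rate, and consider $n$ objects that differ only in attribute $i$. The estimate of their number has variance at least $n^2(p^{-(1-1/k)}-1)$. Hence the variance factor is infinite for every choice of rates.

\section{Signed Sampling Methods}\label{sec:methods}

We first present the sampling scheme. We then give two algorithms that select its parameter without knowing the count. One keeps the output of every run small, and the other keeps the input small. Proofs are in the appendices.

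\subsection{Signed Sampling}

Fix a real base $b\ge2$. For a vector $j$ of $k$ nonnegative integers, let $|j|=\sum_ij_i$, let $\nu(j)$ be the number of nonzero entries of $j$, and define the box
\[
 Y_j=\{t\in X:\ h_i(t_i)\le b^{-j_i}\text{ for all }i\}.
\]
Each tuple lies in $Y_j$ with probability $b^{-|j|}$. For an integer \emph{level} $L\ge1$, the estimator is
\begin{equation}\label{eq:est}
 \hat f_L=\sum_{L\le|j|\le L+k-1}(-1)^{|j|-L}\binom{\nu(j)-1}{|j|-L}\;b^{|j|}\,f(\Objs\cap Y_j).
\end{equation}
For $k=b=2$ this is~\eqref{eq:two}. We also set $\hat f_0=f(\Objs)$. Every box in~\eqref{eq:est} is contained in one with $|j|=L$, so it suffices to retrieve the objects in those boxes. There are at most $(L+1)^{k-1}$ of them. We call this scheme \Sgn\ (for signed sampling).

\begin{theorem}\label{thm:sgn}
For $b\ge2$ and $L\ge1$, \Sgn\ is a threshold scheme with rate at most $(L+1)^{k-1}b^{-L}$. The weights of distinct objects are uncorrelated. For every $\Objs$ and $f$, we have $\E\hat f_L=f(\Objs)$ and $\Var(\hat f_L)=v_L\|f\|^2$, where
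\[
 v_L=(b-1)^k\sum_{l=0}^{L-1}\binom{l+k-1}{k-1}b^l\ \le\ ((b-1)L)^{k-1}\,b^L.
\]
These conclusions also hold if each $h_i$ is only pairwise independent, as long as $h_1,\dots,h_k$ are mutually independent.
\end{theorem}

\begin{example}
Let $k=b=L=2$. Classify each hash by whether it lies in $(\frac12,1]$, $(\frac14,\frac12]$, or $[0,\frac14]$. The weight of an object is the entry, indexed by its two classes, of
\[
 \begin{pmatrix}0&0&4\\0&4&0\\4&0&-4\end{pmatrix}.
\]
Under the class probabilities $(\frac12,\frac14,\frac14)$, every row and every column has mean $1$. Thus the hash of a popular user has no effect on the expected weight of any pair containing that user.
\end{example}

For a count, the variance is exactly $v_LC$. By Chebyshev's inequality, if $\hat C$ is the estimate, then $\{c\ge0:(\hat C-c)^2\le v_Lc/\delta\}$ is a confidence set with coverage at least $1-\delta$. It needs no variance estimate and no normal approximation.

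The weights do not depend on the filter, and the retrieved objects are explicitly available. We may therefore estimate the number of positives among the objects of each weight by any unbiased method, such as the learned weighted sampling of~\cite{wsry}. The result is still unbiased, and the variances of the two stages add.

\subsection{Counting with Small Outputs}

A \emph{call with limit $B$} names a box $Y$ and receives $\Objs\cap Y$ if this set has at most $B$ elements. Otherwise the box \emph{overflows}, and the call receives $B+1$ elements of the engine's choice. This models \texttt{LIMIT} $B+1$. We assume a known bound $M\ge|\Objs|$; the bound $|X|$ is always available.

Let $\Lambda=\max\{1,\lceil\log_b(\eps^2M)\rceil\}$. The algorithm has two stages.
\begin{enumerate}
\item Determine which boxes $Y_j$ with $j\in\{0,\dots,\Lambda\}^k$ overflow. For each $(j_3,\dots,j_k)$, start at $(j_1,j_2)=(0,\Lambda)$. If $Y_j$ overflows, increase $j_1$ by one, and otherwise decrease $j_2$ by one. Stop on leaving the grid.
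\item Take the least $L\le\Lambda$ such that no box with $|j|=L$ overflows. Retrieve these boxes, and give their objects the weights $w(t)$ that they have in $\hat f_L$. If there is no such level, return $w=0$.
\end{enumerate}
We call this algorithm \Lim\ (for counting with limits).

\begin{theorem}\label{thm:lim}
Suppose $|\Objs|\le M$, $b\ge2$, and $B\ge100\,b^k(\Lambda+1)^{2k-2}\eps^{-2}$. Then \Lim\ makes at most $3(\Lambda+1)^{k-1}$ calls with limit $B$. For each fixed $f$, with probability at least $4/5$,
\[
 \Bigl|\sum_tw(t)f(t)-f(\Objs)\Bigr|\le\eps\sqrt{|\Objs|}\,\|f\|.
\]
This error bound is $\eps|\Objs|$ for estimating $|\Objs|$, and $\eps\sqrt{|\Objs|\,C}$ for estimating $C$. Moreover, $O(\Lambda^{2k}\eps^{-2})$ evaluations of $\Pred$ on the retrieved objects suffice to estimate $C$ within $2\eps|\Objs|$ with probability at least $7/10$.
\end{theorem}

These are the errors of a uniform sample of $\Theta(\eps^{-2})$ objects. Because the level now depends on the hashes, we do not claim exact unbiasedness for \Lim.

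The base trades calls for rows. For fixed $\gamma>0$, the choice $b=\max\{2,M^{\gamma/k}\}$ gives $O(1)$ calls, $O(M^\gamma\eps^{-2})$ rows, and $O(\eps^{-2})$ filter evaluations. The choice $b=2$ gives the following reduction.

\begin{corollary}\label{cor:time}
Let the input size and all $|X_i|$ be at most $N$. Suppose an algorithm lists $\Objs\cap Y$ for any given box $Y$ in time $T(N,|\Objs\cap Y|)$, where $T$ is known and nondecreasing. Then the weights of Theorem~\ref{thm:lim} can be computed in time
\[
 O(\log^{k-1}N)\cdot T\bigl(N,\,O(\eps^{-2}\log^{2k-2}N)\bigr)+\tilde O(N+\eps^{-2}).
\]
\end{corollary}

For instance, if a query can be reported in time $\tilde O(P(N)+\mathrm{OUT})$ with $P(N)\ge N$, then it can be counted approximately in time $\tilde O(P(N)+\eps^{-2})$.

As another illustration, Hu~\cite{hu} evaluates any fixed acyclic join-aggregate query over a commutative semiring in time $O(N\cdot\mathrm{OUT}^{1-1/\omega}+\mathrm{OUT})$. Here $\omega$ is the free-connex fractional hypertree width, which is $2$ for Example~\ref{ex:pairs}. Let $\Objs$ be the set of groups, and let $\Pred$ be any \texttt{HAVING} condition that takes constant time to test on a group and its aggregates. Then we can estimate $C$ within $\eps\sqrt{|\Objs|\,C}$ in time $\tilde O(N\eps^{-2+2/\omega}+\eps^{-2})$. By comparison, making one pass over the data per sampled group costs $\Theta(N\eps^{-2})$, even if the sample of groups is supplied for free.

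\subsection{Counting with Small Inputs}\label{sec:input}

Many algorithms, such as those based on matrix multiplication, have a cost that depends on the shape of the box and not on the output. Suppose $|X_i|\le n$ for all $i$, where $n\ge2$. An \emph{evaluation} of a box $Y$ of shape $s\in[n]^k$ returns $|\Objs\cap Y|$ at cost $\tau(s)$. The function $\tau$ is positive, nondecreasing in each coordinate, and otherwise arbitrary. Empty boxes are free. Since we may cut a box into smaller ones, define
\[
 \bar\tau(s)=\min_{s'\in[n]^k}\tau(s')\prod_i\lceil s_i/s'_i\rceil,
 \qquad
 R(V)=\max\Bigl\{\bar\tau(s):s\in[n]^k,\ \prod_is_i\le V\Bigr\}.
\]
Thus $R(V)$ is the cost of counting \emph{exactly}, in this manner, on the worst box of volume at most $V$.

Set $b=2$, $\Lambda=\lceil k\log n\rceil$, and $\theta=160\Lambda^{k-1}\eps^{-2}$. For $L=\Lambda,\Lambda-1,\dots,0$, compute $\hat f_L$ with $f\equiv1$, counting each box only once. Return $\hat f_L$ as soon as $\hat f_L\ge\theta2^L$ or $L=0$. We call this algorithm \Top\ (for top-down counting).

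\begin{theorem}\label{thm:top}
Suppose $\Objs\ne\emptyset$, and let $V=|X|/(\eps^2|\Objs|)$, which the algorithm does not know.
\begin{enumerate}
\item[(a)] With probability at least $7/10$, \Top\ estimates $|\Objs|$ within relative error $\eps$ at total evaluation cost $O(\log^{2k-2}n)\cdot R(V)$.
\item[(b)] Suppose instead that we can only test whether $\Objs\cap Y$ is empty. With probability at least $1-n^{-4}$, repeated runs of \Top\ achieve relative error $\eps$ using $O(\eps^{-2}\log^{2k}n)$ tests, all on boxes of volume $O(V\log^{2k-2}n)$.
\end{enumerate}
\end{theorem}

\section{Optimality}\label{sec:opt}

We now compare the methods above with all alternatives in their respective models. All bounds in this section are unconditional.

\paragraph{Variance}
Sampling the output at a small rate $p$ has variance factor about $1/p$. The extra logarithmic factor of \Sgn\ cannot be reduced by choosing other thresholds or other weights.

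\begin{theorem}\label{thm:price}
For $0<p\le4^{-k-1}$, the infimum of the variance factors of threshold schemes with rate at most $p$ is
\[
 \Theta\bigl(p^{-1}\log^{2k-2}(1/p)\bigr),
\]
and \Sgn\ with $b=2$ attains this order. A threshold scheme with $W\ge0$ and rate below $(2k)^{-k}$ has infinite variance factor.
\end{theorem}

The proof shows that a finite variance factor forces $W$ to have mean one along almost every axis-parallel line. This determines the cumulative integral of $W$ outside the retrieved region. Hardy's inequality then converts that integral into variance.

\paragraph{Negative Weights}
Signs remain necessary if the scheme may use any boxes and knows $\Objs$ completely.

\begin{theorem}\label{thm:pos}
Let $\Objs=[n]^k$. Let $w\ge0$ be a random weighting, chosen without evaluating the filter, whose support is always covered by $Q\ge1$ boxes of volume at most $B\ge1$. If $\E(\sum_tw(t)\Pred(t)-C)^2\le\eps^2|\Objs|^2$ for every filter $\Pred$, then
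\[
 QB^{1/k}\ge\min\Bigl\{\frac{n}{4k},\ \frac{1}{64k^3\eps^2}\Bigr\}.
\]
\end{theorem}

In particular, for large $n$, a uniform sample of $\eps^{-2}$ objects cannot be drawn from polylogarithmically many boxes of $\tilde O(\eps^{-2})$ rows each. Signed sampling matches the accuracy of such a sample without producing one.

\paragraph{Number of Calls}
The next bound applies to all adaptive algorithms, including biased and nonlinear ones.

\begin{theorem}\label{thm:calls}
Let $\eps\le10^{-4}$, $M\ge\eps^{-2}$, and $|X_i|=n\ge10M$ for all $i$. Let $Q^*$ be the least worst-case number of calls with limit $B$ that estimates $|\Objs|$ within relative error $\eps$ with probability at least $2/3$. The guarantee must hold for all $\Objs$ with $|\Objs|\le M$ and all choices of rows on overflow. Then $Q^*(B+1)=\Omega(\eps^{-2})$. If moreover $(10\log M)^{4k}\eps^{-2}\le B\le M$, then
\[
 Q^*=\Theta\left(\left(\frac{\log(\eps^2M)}{\log(\eps^2B)}\right)^{k-1}\right),
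\]
and \Lim\ attains this order.
\end{theorem}

\paragraph{Evaluation Cost}
Finally, Theorem~\ref{thm:top}(a) is tight up to its logarithmic factor, whatever the cost function.

\begin{theorem}\label{thm:cost}
Let $|X_i|=n$ for all $i$, where $n$ is a power of two. Let $\eps\le10^{-4}$ and $\eps^{-2}\le m\le n^k/4$, and let $\tau$ be any cost function as in Section~\ref{sec:input}. Suppose an algorithm estimates $|\Objs|$ within relative error $\eps$ with probability at least $2/3$ whenever $|\Objs|\ge m$. Then its worst-case cost on such inputs is $\Omega(R(n^k/(\eps^2m)))$, even if evaluations return all of $\Objs\cap Y$.
\end{theorem}

\section{Related Work}

\paragraph{Sampling over Joins}
Chaudhuri, Motwani, and Narasayya~\cite{cmn} showed that joining samples does not yield a sample of the join. The variance of the resulting estimators is analyzed in~\cite{hnss,gus}. Wander join~\cite{wander} avoids the problem by following indexes. Huang et al.~\cite{huang} optimize samples for equi-joins and prove limits on what small stored samples can achieve. Our results are consistent with those limits, because some of our boxes keep every value of an attribute. Signed sampling reduces output and volume, but it is not a small synopsis of the input. Walenz et al.~\cite{wsry} reduce the number of filter evaluations once the objects are available, which is complementary to our goal.

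\paragraph{Reductions from Approximate Counting}
Hashing down to a few witnesses goes back to Stockmeyer~\cite{stock}. A pairwise independent hash of whole tuples couples the attributes, so the engine must solve a new problem. Amossen, Campagna, and Pagh~\cite{acp} handle this coupling for projections of two-table joins.

Our boxes are the queries of the colorful independence oracle. Dell, Lapinskas, and Meeks~\cite{dlm1} count with $\eps^{-2}\log^{4k+O(1)}n$ emptiness tests, and Bhattacharya et al.~\cite{bbgm} improve the exponent to $3k+O(1)$. In later work, Dell et al.~\cite{dlm2} treat costs that are roughly a power of $\sum_i|Y_i|$. They also prove that $\Omega((\log n/\log\log n)^{k-3})$ tests are needed at constant accuracy. The idea of hiding a box of random shape in a random background, used in Appendix~\ref{app:calls}, comes from their work. Censor-Hillel et al.~\cite{cev} introduced volume-bounded tests and showed that detection on small boxes is inherent to the problem. Theorem~\ref{thm:cost} is a black-box analogue that captures the dependence on $\eps$. These papers already sample attributes at unequal geometric rates, in order to obtain coarse estimates or to find heavy values. What is new here is that one fixed linear combination of such samples has no covariance terms.

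\paragraph{Signed Combinations of Estimators}
The algebra behind~\eqref{eq:est} is that of Smolyak's sparse grids~\cite{smolyak}, the combination technique~\cite{gsz}, and multi-index Monte Carlo~\cite{mimc}. Those methods need the mixed differences of the target to decay. Here the differences are orthogonal for every $\Objs$ and $f$, so no regularity is needed. For two parties, Gopalan et al.~\cite{gmrsw} cancel row and column effects to estimate an expectation under a product distribution, with communication linear in $1/\eps$. Their debiasing idea is a precursor of~\eqref{eq:two}. Woodruff and Zhang~\cite{wz} also obtain a $1/\eps$ dependence, for statistics of a matrix product, by two-stage sampling. The logarithmic loss in Theorem~\ref{thm:price} is similar in spirit to Roth's discrepancy bound~\cite{roth}.

\section{Conclusion and Future Work}

We have shown that, for estimating counts and sums, sampling can be moved below a join at a polylogarithmic cost in variance, and that this cost is optimal for threshold schemes. Approximate counting therefore reduces to reporting about $1/\eps^2$ results, or to exact counting on small boxes.

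The results have limits. They give nothing new when the objects are the rows of one table and all the cost lies in the filter. The logarithmic factors grow quickly with $k$, and we have not evaluated the methods experimentally. Our lower bounds concern threshold schemes and black-box engines, so they do not rule out faster specialized algorithms for a particular query. It would be interesting to know how much of the logarithmic factor can be saved on typical data by learning the degree structure of $\Objs$ first.

\appendix

\section{Details on \Sgn}

For $x\in[0,1]$ and integers $l\ge0$, let $\phi_l(x)=b^l\,\mathbf 1[x\le b^{-l}]$ and $\Delta_l=\phi_l-\phi_{l+1}$. Note that $\phi_0=1$. Let $\alpha_j=(-1)^{|j|-L}\binom{\nu(j)-1}{|j|-L}$ for $|j|\ge L$, and $\alpha_j=0$ otherwise. Then $\alpha_j=0$ also for $|j|\ge L+k$. So~\eqref{eq:est} gives object $t$ the weight $W(h(t))$, where
\[
 W(u)=\sum_j\alpha_j\prod_i\phi_{j_i}(u_i).
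\]

\begin{lemma}\label{lem:id}
$W(u)=1-\sum_{|j|<L}\prod_i\Delta_{j_i}(u_i)$.
\end{lemma}

\begin{proof}
As formal power series in $z_1,\dots,z_k$, we have $\prod_i(1-z_i)\sum_jz^j=1$. Hence
\[
 1-\prod_i(1-z_i)\sum_{|j|<L}z^j=\prod_i(1-z_i)\sum_{|j|\ge L}z^j.
\]
The coefficient of $z^j$ on the right is the sum of $(-1)^{|S|}$ over the subsets $S$ of the support of $j$ with $|j|-|S|\ge L$. It is zero if $|j|<L$. If $d=|j|-L\ge0$, then $\nu(j)\ge1$, and the coefficient is
\[
 \sum_{r=0}^d(-1)^r\binom{\nu(j)}r=(-1)^d\binom{\nu(j)-1}{d}=\alpha_j.
\]
This proves the polynomial identity $\sum_j\alpha_jz^j=1-\sum_{|j|<L}\prod_i(z_i^{j_i}-z_i^{j_i+1})$. Now apply the linear map that sends each monomial $z^j$ to $\prod_i\phi_{j_i}(u_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgn}]
There are $\binom{l+k-1}{k-1}\le(l+1)^{k-1}$ vectors $j$ with $|j|=l$. The function $W$ vanishes outside the down-set $\bigcup_{|j|=L}\prod_i[0,b^{-j_i}]$, which gives the bound on the rate.

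We have $\int\phi_l=1$ and $\int\phi_l\phi_{l'}=b^{\min(l,l')}$. Therefore
\[
 \int\Delta_l=0,\qquad\int\Delta_l^2=(b-1)b^l,\qquad\int\Delta_l\Delta_{l'}=0\quad(l\ne l').
\]
By Lemma~\ref{lem:id}, every weight has mean $1$. Since the $h_i$ are mutually independent, the covariance of the weights of $t$ and $t'$ is
\[
 \sum_{|j|<L}\ \sum_{|j'|<L}\ \prod_i\E\bigl[\Delta_{j_i}(h_i(t_i))\,\Delta_{j'_i}(h_i(t'_i))\bigr].
\]
If $t_i\ne t'_i$ for some $i$, then the $i$-th factor of every term is zero, by pairwise independence of $h_i$. If $t=t'$, then only the terms with $j=j'$ remain, and they sum to $(b-1)^k\sum_{|j|<L}b^{|j|}=v_L$. Finally, $v_L\le(b-1)^kL^{k-1}\sum_{l<L}b^l\le((b-1)L)^{k-1}b^L$.
\end{proof}

\section{Details on \Lim}

\begin{proof}[Proof of Theorem~\ref{thm:lim}]
\emph{Calls.} The boxes shrink as $j$ increases, so the first stage is a standard staircase search. If $(j_1,j_2)$ overflows, then so does $(j_1,j_2')$ for every $j_2'\le j_2$. If it does not, then neither does $(j_1',j_2)$ for any $j_1'\ge j_1$. Each call thus settles one row or column of the remaining rectangle, and a walk settles its whole grid in at most $2\Lambda+1$ calls. There are $(\Lambda+1)^{k-2}$ walks, and the second stage makes at most $(\Lambda+1)^{k-1}$ calls. The total is at most $3(\Lambda+1)^{k-1}$.

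\emph{Accuracy.} Let $\theta=10\,b^k\Lambda^{k-1}\eps^{-2}$, and let $L^*$ be the least $L\ge0$ with $|\Objs|b^{-L}\le\theta$. Since $Mb^{-\Lambda}\le\eps^{-2}$, we have $L^*\le\Lambda$. By Markov's inequality, the probability that some box with $|j|=L^*$ overflows is at most $(\Lambda+1)^{k-1}\theta/B\le1/10$. Otherwise the algorithm selects a level $L\le L^*$.

Level $0$ is exact. If $L^*\ge1$, then $b^{L^*}<b|\Objs|/\theta$. Using $k\ge2$, we get
\[
 \sum_{L=1}^{L^*}v_L\le((b-1)\Lambda)^{k-1}\frac{b^{L^*+1}}{b-1}\le(b\Lambda)^{k-1}b^{L^*}\le\frac{\eps^2|\Objs|}{10}.
\]
By Chebyshev's inequality and a union bound, with probability at least $9/10$ all levels $L\le L^*$ have error at most $\eps\sqrt{|\Objs|}\,\|f\|$. Both events hold together with probability at least $4/5$.

\emph{Filter evaluations.} Let $\|w\|_1=\sum_t|w(t)|$. Whichever level is selected,
\[
 \|w\|_1\le2^k\sum_{|j|\le\Lambda+k-1}b^{|j|}\,|\Objs\cap Y_j|,
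\]
and the right side has mean at most $2^k(\Lambda+k)^k|\Objs|$. So $\|w\|_1\le\kappa|\Objs|$ with probability at least $19/20$, where $\kappa=20\cdot2^k(\Lambda+k)^k$.

If $w=0$, return $0$. Otherwise draw $r=\lceil20\kappa^2\eps^{-2}\rceil$ objects independently with probabilities $|w(t)|/\|w\|_1$, and average $\|w\|_1\,\mathrm{sign}(w(t))\,\Pred(t)$ over them. Given $w$, this average has mean $\sum_tw(t)\Pred(t)$ and variance at most $\|w\|_1^2/r$. When $\|w\|_1\le\kappa|\Objs|$, it is within $\eps|\Objs|$ of its mean with probability at least $19/20$. The overall success probability is at least $4/5-1/10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Take $b=2$ and $M=N^k$. Simulate a call by running the reporting algorithm for $T(N,B)$ steps. The box overflows exactly when this run fails to finish or lists more than $B$ rows, and \Lim\ never uses the rows of an overflowing box. Only the first $\Lambda+k$ bits of each hash matter. Building a box takes $\tilde O(N)$ time, and computing the weight of a retrieved object takes polylogarithmic time.
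\end{proof}

\section{Details on \Top}

\begin{lemma}\label{lem:top}
With probability at least $7/10$, all of the following hold: \Top\ has relative error at most $\eps$; the volumes of its boxes sum to $O(V\log^{2k-2}n)$; and the numbers of objects in its boxes sum to $O(\eps^{-2}\log^{2k-2}n)$. It always uses at most $(\Lambda+k)^k$ boxes.
\end{lemma}

\begin{proof}
Write $m=|\Objs|$ and $x_L=\theta2^L/m$. For $L\le\Lambda$, Theorem~\ref{thm:sgn} gives $\Var(\hat f_L)\le\Lambda^{k-1}2^Lm$. Hence
\[
 \Pr\Bigl[|\hat f_L-m|>\tfrac\eps2\max\{m,\theta2^L\}\Bigr]\le\frac{4\Lambda^{k-1}}{\eps^2\theta}\min\{x_L,x_L^{-1}\}=\frac{\min\{x_L,x_L^{-1}\}}{40}.
\]
The $x_L$ form a geometric sequence with ratio $2$, so these probabilities sum to at most $1/10$. Assume that none of these events occurs.

If the algorithm stops at level $0$, it is exact. Suppose it stops because $\hat f_L\ge\theta2^L$. Then $m\ge(1-\eps/2)\theta2^L\ge\theta2^L/2$, so the error is at most $\eps m$.

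Let $L^*$ be the largest $L\ge0$ with $m\ge2\theta2^L$, or $0$ if there is none. Then $L^*\le\Lambda$ and $2^{-L^*}<4\theta/m$. If $L^*>0$, then $\hat f_{L^*}\ge m/2\ge\theta2^{L^*}$. So the algorithm never goes below level $L^*$, and it uses only boxes with $L^*\le|j|\le\Lambda+k-1$. Over this deterministic set of indices,
\[
 \sum_j2^{-|j|}\le2(\Lambda+k)^{k-1}2^{-L^*}=O\bigl(\eps^{-2}m^{-1}\log^{2k-2}n\bigr).
\]
The expected total volume of these boxes is $|X|$ times this sum, and their expected total number of objects is $m$ times it. Each total exceeds ten times its mean with probability at most $1/10$. The bound on the number of boxes holds because $|j|\le\Lambda+k-1$ always.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
(a) By cutting it into pieces, we count a box of shape $s$ at cost at most $\bar\tau(s)$. Write $\vol(s)=\prod_is_i$. Since $\lceil x/z\rceil\le\lceil x/y\rceil\lceil y/z\rceil$, all shapes $s$ and $s'$ satisfy
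\begin{equation}\label{eq:tile}
 \bar\tau(s)\le\bar\tau(s')\prod_i\lceil s_i/s'_i\rceil.
\end{equation}
We claim that $\bar\tau(s)\le(1+2^{k+1}\vol(s)/V)R(V)$. This is clear if $\vol(s)\le V$. Otherwise, repeatedly replace some side $x>1$ by $\lceil x/2\rceil$ until the volume is at most $V$, which is possible since $V\ge1$. The resulting shape $s'\le s$ has volume greater than $V/2$. So the product in~\eqref{eq:tile} is at most $2^k\vol(s)/\vol(s')\le2^{k+1}\vol(s)/V$, which proves the claim. Now sum the claim over the boxes of Lemma~\ref{lem:top}, and use $k\le2k-2$.

(b) To count a box with emptiness tests, test it. If it contains an object and has more than one tuple, halve one of its sides and recurse on both parts. The recursion has depth at most $k\lceil\log n\rceil$, so a box with $r$ objects takes at most $1+2rk\lceil\log n\rceil$ tests, all on its sub-boxes. Call a run of \Top\ \emph{good} if it satisfies Lemma~\ref{lem:top}. A good run makes $O(\eps^{-2}\log^{2k-1}n)$ tests, each of volume $O(V\log^{2k-2}n)$.

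Start $O(\log n)$ independent runs, and abandon any run that exceeds this number of tests. By Hoeffding's inequality, with probability at least $1-n^{-4}$ more than two thirds of the runs are good. Always advance a run whose next test has the least volume. Once at least two thirds of the runs have returned an estimate, output the median of these estimates. Until then some good run is still active, so every test obeys the volume bound. Most of the returned estimates come from good runs, so their median is accurate.
\end{proof}

\section{Details on Variance and Negative Weights}

\begin{lemma}\label{lem:lines}
If a threshold scheme has finite variance factor $v$, then $\int(W-1)^2\le v$. Moreover, for each $i$, we have $\int_0^1W(u)\,du_i=1$ for almost every value of the other coordinates.
\end{lemma}

\begin{proof}
The first claim is the case of a single object. For the second, let $g=\int_0^1W\,du_i$, which is a function of the other coordinates and has mean $1$. Take $n$ objects that differ only in attribute $i$, and let $f\equiv1$. Given the hashes of the shared values, the estimate has conditional mean $ng$. Hence $n^2\Var(g)\le vn$ for every $n$, so $g=1$ almost everywhere.
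\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Upper bound.} Take $b=2$ and the least $L\ge1$ with $(L+1)^{k-1}2^{-L}\le p$. Then $L=O(\log(1/p))$, and $2^L<2L^{k-1}/p$ by minimality. Theorem~\ref{thm:sgn} gives $v_L\le2L^{2k-2}/p$.

\emph{Lower bound.} Let $(A,W)$ have rate at most $p$ and finite variance factor $v$. Define
\[
 F(u)=\int_{\prod_i[0,u_i]}(W-1).
\]
By Lemma~\ref{lem:lines}, replacing the range $[0,u_i]$ by $[u_i,1]$ in one coordinate only changes the sign of the integral. Doing so in every coordinate gives $|F(u)|=|\int_{\prod_i[u_i,1]}(W-1)|$. If $u\notin A$, then $\prod_i[u_i,1]$ is disjoint from the down-set $A$, so $W$ vanishes there. Therefore
\begin{equation}\label{eq:F}
 |F(u)|=\prod_i(1-u_i)\ge2^{-k}\qquad\text{for }u\in[0,\tfrac12]^k\setminus A.
\end{equation}

Hardy's inequality~\cite[Theorem~327]{hlp} states that $\int_0^1(\frac1x\int_0^xg)^2\,dx\le4\int_0^1g^2$ for every $g\in L^2([0,1])$. Applying it once in each coordinate, and then using~\eqref{eq:F}, we obtain
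\begin{equation}\label{eq:hardy}
 v\ \ge\ \int(W-1)^2\ \ge\ 4^{-k}\int\frac{F(u)^2}{\prod_iu_i^2}\,du\ \ge\ 16^{-k}\int_{[0,1/2]^k\setminus A}\frac{du}{\prod_iu_i^2}.
\end{equation}

For $0<\delta\le2^{-k}$, let $D_\delta=\{u\in[0,\frac12]^k:\prod_iu_i\le\delta\}$. The distribution function of a product of $k$ independent uniform variables gives
\[
 \vol(D_\delta)=\delta\sum_{r=0}^{k-1}\frac{\ln^r(1/(2^k\delta))}{r!}.
\]
By continuity, we can choose $\delta$ with $\vol(D_\delta)=2p$. The term $r=0$ shows that $\delta\le2p$. Since $p\le4^{-k-1}$, this implies $\ln(1/(2^k\delta))\ge\frac12\ln(1/p)$. The term $r=k-1$ then shows that $\delta=O(p/\log^{k-1}(1/p))$. As $\vol(D_\delta\setminus A)\ge p$, inequality~\eqref{eq:hardy} yields
\[
 v\ge16^{-k}\,p/\delta^2=\Omega\bigl(p^{-1}\log^{2k-2}(1/p)\bigr).
\]

\emph{Nonnegative weights.} Suppose $W\ge0$ and $v<\infty$. By Lemma~\ref{lem:lines} and $k\ge2$, $W$ is a probability density whose one-dimensional marginals are uniform. By a union bound, it gives mass at least $1/2$ to $[\frac1{2k},1]^k$. So $A$ meets this cube, and therefore contains $[0,\frac1{2k}]^k$.
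\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $r=QB^{1/k}$, and assume $r\le n/(4k)$. Fix an outcome of $w$ and divide it by $n^k$. Let $\mu$ be its total mass, and let $w_i(a)$ be the mass of the tuples with $t_i=a$.

Consider the random filter $\Pred(t)=\beta_{t_i}$, where $i$ is uniform in $[k]$ and $\beta_1,\dots,\beta_n$ are independent fair bits. Given $i$, the mean squared error divided by $|\Objs|^2$ is
\begin{equation}\label{eq:pos}
 \tfrac14(\mu-1)^2+\tfrac14\sum_a\bigl(w_i(a)-1/n\bigr)^2.
\end{equation}
If $\mu<1/2$, this is at least $1/16$ for every $i$.

Now suppose $\mu\ge1/2$. Each of the $Q$ boxes has a side with at most $B^{1/k}$ values. Hence some attribute $i$ has a set $U$ of at most $r$ values with $\sum_{a\in U}w_i(a)\ge\mu/k\ge1/(2k)$. Then $\sum_{a\in U}(w_i(a)-1/n)\ge1/(4k)$. By the Cauchy--Schwarz inequality,~\eqref{eq:pos} is at least $1/(64k^2r)$ for this $i$.

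In both cases, the average of~\eqref{eq:pos} over $i$ is at least $1/(64k^3r)$. Averaging over $w$ as well gives $\eps^2\ge1/(64k^3r)$.
\end{proof}

\section{Details on the Number of Calls}\label{app:calls}

We use the following standard fact here and in Appendix~\ref{app:cost}.

\begin{lemma}\label{lem:atom}
A binomial variable with variance $\sigma^2>0$ lies in a given interval of length $\ell$ with probability at most $(\ell+1)/\sigma$.
\end{lemma}

\begin{proof}
For $|x|\le\pi$, its characteristic function has modulus at most $e^{-2\sigma^2\sin^2(x/2)}\le e^{-2\sigma^2x^2/\pi^2}$. By Fourier inversion, each value has probability at most $\sqrt{\pi/8}/\sigma<1/\sigma$.
\end{proof}

Let $\lambda\ge1$ be an integer with $2^\lambda\le n$. A \emph{random block} is drawn as follows. Choose $a$ uniformly among the vectors of $k$ nonnegative integers with $|a|=\lambda$. Then choose independent uniform subsets of the $X_i$ with sizes $2^{a_i}$, and take their product. The block has volume $2^\lambda$, and it contains each tuple with probability $2^\lambda/n^k$. The next lemma says that a small box can detect only a few of the possible shapes.

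\begin{lemma}\label{lem:hit}
Let $u\ge1$. A fixed box of volume at most $2^{u-\lambda}n^k$ meets a random block with probability $O((u/\lambda)^{k-1})$.
\end{lemma}

\begin{proof}
Assume that the box $Y$ is nonempty, and let $y_i=a_i+\log(|Y_i|/n)$. Then $\sum_iy_i\le u$. Given $a$, the block meets $Y$ with probability at most $\prod_i\min\{1,2^{y_i}\}=2^{-d(a)}$, where $d(a)=\sum_i\max\{0,-y_i\}$.

If $d(a)\le l$, then every $y_i$ lies in $[-l,u+l]$. Since $a$ is determined by $k-1$ of its entries, at most $(u+2l+1)^{k-1}$ vectors $a$ have $d(a)\le l$. Thus
\[
 \sum_a2^{-d(a)}\le\sum_{l\ge1}2^{1-l}(u+2l+1)^{k-1}=O(u^{k-1}).
\]
The number of vectors $a$ is $\binom{\lambda+k-1}{k-1}\ge\lambda^{k-1}/(k-1)!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
\emph{Upper bound.} Assume the stated range of $B$, and let $b=(\eps^2B)^{1/(2k)}\ge2$. Since $\Lambda+1\le3\log M$, we have
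\[
 100(\Lambda+1)^{2k-2}\le(10\log M)^{2k}\le(\eps^2B)^{1/2}=\eps^2B/b^k.
\]
So Theorem~\ref{thm:lim} applies, with $\Lambda=\lceil2k\log(\eps^2M)/\log(\eps^2B)\rceil$.

\emph{The hard input.} Now let $B$ be arbitrary. Consider a correct algorithm with $Q\ge1$ calls, truncated so that it makes at most $Q$ calls on every input. Set
\[
 K=\lfloor10^{-4}\eps^{-2}\rfloor\ge10^4,\qquad\lambda=\lfloor\log(M/(2K))\rfloor,\qquad\rho=M/(200n^k).
\]
Then $M/(4K)\le2^\lambda\le M/(2K)$ and $\lambda\ge1+\log(\eps^2M)$. Let the \emph{background} $H$ contain each tuple of $X$ independently with probability $\rho$. Draw random blocks $P_1,\dots,P_K$ and fair bits $\beta_1,\dots,\beta_K$, all independently. Let
\[
 \Objs=H\cup\bigcup_{r:\,\beta_r=1}P_r.
\]

Let $\mathcal E_1$ be the event that $|H|\le M/2$ and that $H,P_1,\dots,P_K$ are pairwise disjoint. The expected total size of their pairwise intersections is at most $(M^2/8+M^2/400)/n^k<0.01$, because $n^k\ge100M^2$. By Markov's inequality, $\Pr[\mathcal E_1]\ge0.98$. On $\mathcal E_1$,
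\begin{equation}\label{eq:size}
 |\Objs|=|H|+2^\lambda\sum_r\beta_r\le M.
\end{equation}

\emph{The engine.} On a call $Y$, the engine inspects the tuples of $Y$ in a fixed order for membership in $H$. If it finds $B+1$ members of $H$, it stops and returns them. Otherwise it has inspected all of $Y$, and we say that the call is \emph{open}. On an open call, the engine returns $\Objs\cap Y$, truncated to its first $B+1$ elements. These are valid answers.

Each newly inspected tuple lies in $H$ with probability $\rho$, independently of the past. In total, at most $Q(B+1)$ inspected tuples lie in $H$. So the expected number of distinct inspected tuples is at most $Q(B+1)/\rho$. Let $\mathcal E_2$ be the event that this number is at most $V_0=100Q(B+1)/\rho$. Then $\Pr[\mathcal E_2]\ge0.99$, and on $\mathcal E_2$ every open call has volume at most $V_0$. Since $K\ge\frac12\cdot10^{-4}\eps^{-2}$,
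\begin{equation}\label{eq:xi}
 V_0\,2^\lambda/n^k\le10^4\,Q(B+1)/K\le\xi,\qquad\text{where }\xi=2\cdot10^8\,Q(B+1)\eps^2.
\end{equation}

\emph{Touching a block.} Say that block $r$ is \emph{touched} if some open call meets $P_r$. Let $\eta$ be the probability that block $r$ is touched and $\mathcal E_2$ holds. By symmetry, $\eta$ does not depend on $r$.

Compare the real run with the \emph{modified} run in which $\beta_r$ is set to $0$. The modified run is independent of $P_r$. Whether a call is open depends only on its box and on $H$. The answer to a call depends on block $r$ only if the call is open and meets $P_r$. Hence the two runs make the same calls and inspections, up to and including the first open call that meets $P_r$.

Suppose block $r$ is touched and $\mathcal E_2$ holds. Then $P_r$ contains one of the first $\lfloor V_0\rfloor$ distinct tuples inspected in the modified run. Also, $P_r$ meets a box of volume at most $V_0$ among the at most $Q$ boxes of that run. By~\eqref{eq:xi} and Lemma~\ref{lem:hit}, these two observations give
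\begin{equation}\label{eq:eta}
 \eta\le\xi\qquad\text{and}\qquad\eta=O\bigl(Q(u/\lambda)^{k-1}\bigr),\quad\text{where }u=\max\{1,\log\xi\}.
\end{equation}

\emph{Many blocks must be touched.} Suppose $\eta\le0.01$. By Markov's inequality, the probability that $\mathcal E_2$ holds and more than $K/2$ blocks are touched is at most $0.02$. So, with probability at least $0.97$, at least $K/2$ blocks are untouched.

Condition on $H$, on the blocks, and on the algorithm's coins. This determines whether $\mathcal E_1$ holds. The run is now a decision tree that reads $\beta_r$ when block $r$ is first touched. At each leaf, the output is fixed and the unread bits are independent and fair. On $\mathcal E_1$, by~\eqref{eq:size}, success requires the sum of the unread bits to lie in a fixed interval of length $2\eps M/2^\lambda\le8\eps K$. If at least $K/2$ bits are unread, Lemma~\ref{lem:atom} bounds the probability of this by $(8\eps K+1)\sqrt{8/K}<0.26$. The algorithm therefore succeeds with probability at most $0.02+0.03+0.26$. But its guarantee implies success with probability at least $\frac23\cdot0.98$. Hence $\eta>0.01$.

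The first bound in~\eqref{eq:eta} now gives $Q(B+1)=\Omega(\eps^{-2})$. For the second claim, assume the stated range of $B$. If $Q\ge\log^{k-1}M$, there is nothing to prove. Otherwise $Q\le\eps^2B$, so $u=O(\log(\eps^2B))$. The second bound in~\eqref{eq:eta} then gives $Q=\Omega((\lambda/u)^{k-1})$, which is the claim because $\lambda\ge\log(\eps^2M)$.
\end{proof}

\section{Details on Evaluation Cost}\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $V=n^k/(\eps^2m)$, so that $4\eps^{-2}\le V\le n^k$. Take a shape that attains $R(V)$, and round its sides down to powers of two. Then either halve sides (at most $14$ times) or double sides that are below $n$, until the shape $s$ has a volume $G$ with
\[
 V/(2\cdot10^4)<G\le V/10^4.
\]
By~\eqref{eq:tile}, the rounding lowers $\bar\tau$ by a factor of at most $2^k$, each halving lowers it by a factor of at most $2$, and doubling does not lower it. Thus $\bar\tau(s)\ge2^{-k-14}R(V)$.

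Split each $X_i$ into $s_i$ equal parts. This splits $X$ into $G$ equal \emph{cells}. Let $\Objs$ contain each cell entirely with probability $\rho=2m/n^k\le1/2$, and otherwise not at all, independently across cells. The number $Z$ of included cells is binomial with mean $\mu=\rho G$, where
\[
 10^4\le10^{-4}\eps^{-2}<\mu\le2\cdot10^{-4}\eps^{-2}.
\]
Let $\mathcal E$ be the event that $\mu/2\le Z\le2\mu$. By Chebyshev's inequality, $\Pr[\mathcal E]\ge0.99$. On $\mathcal E$ we have $|\Objs|=Zn^k/G\ge m$.

A box of shape $s'$ meets at most $\prod_i\min\{s_i,s'_i\}$ cells. Since $\lceil s_i/s'_i\rceil\min\{s_i,s'_i\}\le2s_i$, the definition of $\bar\tau$ gives
\[
 \tau(s')\ge\frac{\bar\tau(s)}{\prod_i\lceil s_i/s'_i\rceil}\ge\frac{\bar\tau(s)}{2^kG}\prod_i\min\{s_i,s'_i\}.
\]
Suppose the algorithm has worst-case cost at most $2^{-k-1}\bar\tau(s)$, and truncate it so that this holds on every input. Then its boxes meet at most $G/2$ cells in total. Condition on its coins and on the status of the cells that it meets. Its output is then fixed, while the number of included cells among the rest is binomial with variance at least $\mu/4$.

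On $\mathcal E$, success requires $Z$ to lie in a fixed interval of length $4\eps\mu$. By Lemma~\ref{lem:atom}, the probability that $\mathcal E$ holds and the algorithm succeeds is at most $8\eps\sqrt\mu+2/\sqrt\mu<0.14$. The guarantee of the algorithm requires this probability to be at least $\frac23\cdot0.99$. Hence its worst-case cost exceeds $2^{-k-1}\bar\tau(s)\ge2^{-2k-15}R(V)$.
\end{proof}

\end{document}
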